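\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lift}{Lift}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{protoalgorithm}{Proto-Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Randomized Matrix Multiplication at Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian random multiplier makes elimination with no pivoting numerically safe and supports low-rank approximation with no oversampling. It is dense, however, and its FFT-based substitutes cost order $n\log n$ operations per vector. We ask whether a multiplier that works for every input can be applied at linear cost, and we prove that it can. We construct a random $n\times n$ matrix that is applied to a vector in $O(n)$ operations and, up to a polylogarithmic factor, satisfies the Gaussian bound on the smallest singular value of its sum with an arbitrary matrix. The same bound holds for each of its square compressions, so the matrix is a numerically stable counterpart of a linear-size superconcentrator. As a result $O(n^2)$ operations, the order of the pivot search itself, suffice to prepare any well conditioned matrix for elimination with no pivoting. Likewise a matrix of any numerical rank $\rho$ can be sampled with exactly $\rho$ columns at a constant cost per entry, within a polylogarithmic factor of the Gaussian error bound.
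\end{abstract}

\paragraph{\bf 2000 Math. Subject Classification:} 15A52, 15A12, 65F05, 68W20

\paragraph{\bf Key Words:} Random multipliers, GENP, Smallest singular value, Superconcentrators, Low-rank approximation

\section{Introduction}

Pan and Qian \cite{PQ12} prove that Gaussian multipliers are likely to stabilize Gaussian elimination with no pivoting (GENP) and to reveal leading singular spaces. They report equally good tests with two cheaper kinds of multipliers. Circulant and Toeplitz ones cost order $n\log n$ flops per vector. Householder ones cost only $O(n)$, but they were tested on inputs whose leading blocks have numerical nullity at most $1$, and a rank-one update cannot repair a larger nullity. This raises a question: {\em can a multiplier as cheap as a Householder matrix, up to a constant factor, work for all inputs as a Gaussian one does?}

We answer affirmatively, up to polylogarithmic factors in the bounds. Theorem \ref{thmain} supplies a random $n\times n$ matrix $B$, applied in $O(n)$ flops and very likely of norm at most $1$, such that
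\begin{equation}\label{eqmain}
\Prob\Big\{\sigma_k(M+W^TBV)<\frac1{t\,n\log^cn}\Big\}\le\frac1t+n^{-a}
\end{equation}
for all $k\le n$, all $n\times k$ matrices $V$ and $W$ with orthonormal columns, all $k\times k$ matrices $M$, and all $t\ge1$. Here $c$ is an absolute constant, and $a$ is any constant fixed in advance. For $k=n$ this is the estimate of Sankar, Spielman and Teng \cite{SST06} for a Gaussian matrix of norm about $1$, except for the terms $\log^cn$ and $n^{-a}$.

\subsection{Elimination with no pivoting at the price of a pivot search}

Partial pivoting makes about $n^2/2$ comparisons. Circulant preprocessing takes order $n^2\log n$ flops, and Gaussian preprocessing takes a full matrix product. Our multiplier $H=I+B/2$ has condition number at most $3$, and the product $AH$ takes $O(n^2)$ flops. Corollary \ref{cogenp} shows that, with probability at least $1-\delta-n^{-a}$, the inverses of all leading blocks of $AH$ have norms at most $2\delta^{-1}n^2\log^cn\,\|A^{-1}\|$. Up to the logarithms, this is what \cite[Corollary 4.1]{PQ12} yields for a normalized Gaussian multiplier. The order of the cost per vector is optimal (Remark \ref{relower}).

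\subsection{Low-rank approximation with no oversampling}

For a $p\times n$ matrix $A$ and any $\rho$, Corollary \ref{colr} produces exactly $\rho$ sample columns $AH$ in $O(pn)$ flops. Projection onto them approximates $A$ within $\sigma_{\rho+1}(A)\sqrt{n\rho}\,\log^{O(1)}n$. Up to the logarithms this is the Gaussian bound with no oversampling, and so we obtain a class of cheap multipliers of the kind conjectured in \cite[Section 5.1]{PQ12}.

\subsection{Related work}

The published proofs known to us that a multiplier stabilizes GENP for all inputs use Gaussian matrices \cite{PQ12}, \cite{PQY15} or Haar matrices \cite{DGR23}, \cite{U26}. One-sided Gaussian circulant multipliers fail on some inputs \cite{PQY15}, \cite{PZ17}. Other candidates built from FFTs or from butterflies of full depth cost order $n\log n$ flops per vector. We know of no earlier multiplier of linear cost with a polynomial guarantee for all inputs.

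In the additive case, Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR26} obtain condition number $O(n)$, with no logarithmic loss, from a perturbation stored in $O(n)$ words. They assume that $\|M\|$ is bounded, and one summand of their perturbation is dense. The earlier sparse perturbations that they survey have superlinearly many nonzero entries. Our perturbation has linear cost as well as linear storage, and (\ref{eqmain}) is uniform in $M$. This uniformity is what gives us the compressions, and hence GENP.

In exact arithmetic linear cost is known. Superconcentrators of linear size exist \cite{V76}, \cite{P77}, and Cheung, Kwok and Lau \cite[Appendix A]{CKL13} put random weights on their edges to compress a matrix while preserving its rank. That argument shows that a determinant does not vanish, but gives no polynomial bound on the inverse. We borrow the shape of the recursion from \cite{P77}: a sparse direct part, plus a smaller copy placed between two compressing maps. The main difficulty is to keep the numerical losses of the levels from compounding. Tracking intermediate singular values and truncated inverses through a recursion also appears in the analysis of partial pivoting \cite{HT24}, \cite{U26}. We credit the sources of our auxiliary estimates where we use them.

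\subsection{Organization of the paper}

Section \ref{sdef} collects definitions and standard facts. Sections \ref{ssparse} and \ref{scond} prepare two kinds of building blocks: accurate ones that are moderately sparse, and cruder ones of strictly linear cost. In Section \ref{srec} we combine them in two recursions and prove (\ref{eqmain}). Section \ref{sapp} covers the applications.

\section{Some definitions and basic results}\label{sdef}

\subsection{Conventions}

Matrices are real, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and logarithms are natural. A matrix with orthonormal columns is called {\em orthonormal}. The {\em cost} of a matrix, given by a formula in simpler matrices, is the number of flops needed to multiply it and its transpose by a vector.

We fix an integer $a\ge1$ and let $n$ be sufficiently large in terms of $a$. ``Very likely'' means ``with probability $1-O(n^{-a-1})$'', uniformly in all fixed matrices involved. Constants in bounds on costs and probabilities may depend on $a$. All exponents of $\log n$ are absolute. In Sections \ref{ssparse}--\ref{srec}, until the last step of the proof of Theorem \ref{thmain}, the integers $n$, $m$ and $K$ are powers of $2$, and $n^{1/3}\le m/K\le m\le n$.

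\subsection{Counting small singular values}

For $\eta>0$ let $\nu(Z,\eta)$ be the number of eigenvalues of $Z^TZ$ that are less than $\eta^2$. By the minimax property, $\nu(Z,\eta)\le r$ if and only if $\|Zx\|\ge\eta\|x\|$ on a subspace of codimension at most $r$. Hence $|\nu(Z,\eta)-\nu(Z',\eta)|\le\rank(Z-Z')$. The same inequality holds for
$$\phi(Z,\eta)=\eta^2\tr(\eta^2I+Z^TZ)^{-1},$$
which is an average of $\nu(Z,\tau)$ over $\tau>0$.

For a square matrix $Z$ and a threshold $\eta$, let the orthonormal matrices $U_0$ and $V_0$ consist of the left and right singular vectors for the singular values less than $\eta$. The {\em truncated inverse} is $P=(Z-ZV_0V_0^T)^+$. We have $PZ=I-V_0V_0^T$, $ZP=I-U_0U_0^T$, and
\begin{equation}\label{eqtrunc}
\|P\|\le1/\eta,\qquad \|P\|_F^2\le2\phi(Z,\eta)/\eta^2,\qquad \nu(Z,\eta)\le2\phi(Z,\eta).
\end{equation}

\subsection{Probabilistic facts}

\begin{fact}\label{fagauss}
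Let $G$ be a $p\times s$ matrix of independent standard Gaussian variables, and let $u,y\ge0$.

(i) \cite{DS01} If $p\ge s$, then each of the events $\|G\|>\sqrt p+\sqrt s+u$ and $\sigma_s(G)<\sqrt p-\sqrt s-u$ has probability at most $e^{-u^2/2}$.

(ii) \cite[Propositions 10.1 and 10.3]{HMT11} For a fixed matrix $X$, the event $\|GX\|>(\sqrt p+u)\|X\|+\|X\|_F$ has probability at most $e^{-u^2/2}$.

(iii) \cite[Theorem 3.3]{SST06} If $p=s$, then $\Prob\{\sigma_p(M+G)\le y\}\le2.35\sqrt p\,y$ for every matrix $M$.
\end{fact}

\begin{fact}\label{fachern} \cite[Corollary 3.3 and Lemma 5.8]{T12}.
For independent random positive semidefinite matrices $X_j$ of norm at most $1$ and a fixed symmetric matrix $C$,
$$\E\tr\exp\Big(C-\sum_jX_j\Big)\le\tr\exp\Big(C-(1-e^{-1})\sum_j\E X_j\Big).$$
\end{fact}

The bounded differences inequality \cite{M89} gives the following fact.

\begin{fact}\label{famcd}
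Let a matrix $Z$ be a function of $k$ independent random variables, and let a change of one variable change $Z$ by a matrix of rank at most $2$. Then each of $\nu(Z,\eta)$ and $\phi(Z,\eta)$ exceeds its mean by more than $u$ with probability at most $\exp(-u^2/(2k))$.
\end{fact}

A uniformly random signed $m\times m$ permutation matrix is such a function of $2m$ variables, namely $m$ signs and the $m$ transpositions of the standard shuffle.

\section{Sparse matrices that imitate Gaussian ones}\label{ssparse}

\begin{definition}
A {\em bucket matrix} of ratio $K$ is the $(m/K)\times m$ matrix that applies a uniformly random signed permutation to a vector and then sums its coordinates in consecutive groups of $K$. We write $\Omega_{K,D}$ for the sum of $D$ independent bucket matrices of ratio $K$, divided by $\sqrt D$.
\end{definition}

A bucket matrix has norm $\sqrt K$. Its entries are uncorrelated and have mean $0$ and variance $K/m$. The matrix $\Omega_{K,D}$ has cost $O(mD)$.

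We compare it with a Gaussian matrix by Lindeberg's replacement method. Much finer comparisons of this kind are in \cite{BH24}, and Lemma \ref{lesketch} is known with better sparsity \cite{CDDR24}. The crude versions that we need have short proofs.

\begin{lemma}\label{lecomp}
There is an absolute constant $C_1\ge1$ with the following property. Let $0<\eta\le1\le b$, let $q\ne0$ be an integer, and write $f(X)=\tr(\eta^2I+X^TX)^q$. Let $Y$ be a random matrix with mean $0$ and $\|Y\|\le b$. Let $Y^{(D)}$ be the sum of $D$ independent copies of $Y$, divided by $\sqrt D$, and let $\Gamma$ be the centered Gaussian matrix whose entries have the same covariances as those of $Y$. If $D\ge C_1(|q|b/\eta)^6$, then $\E f(M+Y^{(D)})\le2\,\E f(M+\Gamma)$ for every $M$.
\end{lemma}

\begin{proof}
Fix $X$ and $\Delta$ with $\|\Delta\|\le\epsilon\eta/(8|q|)$, where $0<\epsilon\le1/5$, and write $A=\eta^2I+X^TX$. For complex $z$ with $|z|\le1/\epsilon$ we have
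$$\eta^2I+(X+z\Delta)^T(X+z\Delta)=A^{1/2}(I+E(z))A^{1/2},\qquad\|E(z)\|\le\frac1{3|q|},$$
because $\|XA^{-1/2}\|\le1$ and $\|A^{-1/2}\|\le1/\eta$. H\"older's inequality for Schatten norms gives
$$|f(X+z\Delta)|\le(1-1/(3|q|))^{-|q|}f(X)\le2f(X).$$
By Cauchy's estimates the $j$th Taylor coefficient in $z$ has modulus at most $2\epsilon^jf(X)$. So $f(X+\Delta)\ge f(X)/2$, and $f(X+\Delta)$ is within $4\epsilon^3f(X)$ of its Taylor polynomial of degree $2$ in $\Delta$. Consequently, if random matrices $\Delta$ and $\Delta'$ obey the norm bound, are independent of $X$, and have equal means and covariances, then
$$\E f(X+\Delta)\le(1+16\epsilon^3)\,\E f(X+\Delta').$$

Replace the summands $Y_i/\sqrt D$, one at a time, by $(Y_i'+Y_i'')/\sqrt{2D}$, where $Y_i'$ and $Y_i''$ are new copies of $Y$. With $\epsilon=8\sqrt2\,|q|b/(\eta\sqrt D)$ we obtain
$$\E f(M+Y^{(D)})\le\exp(16D\epsilon^3)\,\E f(M+Y^{(2D)}).$$
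Repeat this for $2D,4D,\dots$. The exponents decrease geometrically, and their sum is at most $\log2$ if $C_1$ is large. Finally, $\E f(M+Y^{(2^jD)})\to\E f(M+\Gamma)$ by the central limit theorem, because $f$ is bounded or is a polynomial, and the normalized sums have uniformly bounded moments of each order.
\end{proof}

\begin{lemma}\label{lecount}
Suppose $\eta\le1$ and $C_1\eta^{-6}\le D\le\eta^2n^{1/4}$. For every $m\times m$ matrix $M$, very likely $\phi(M+\Omega_{1,D},\eta)\le10m\eta$.
\end{lemma}

\begin{proof}
Let $\Gamma$ have independent $N(0,1/m)$ entries, and let $j=\lceil m\eta\rceil+1$. We claim that $\E\phi(M+\Gamma,\eta)\le4m\eta$. Since $m\eta\ge1$, this is trivial if $j\ge m$. Otherwise delete $j$ columns of $M+\Gamma$ and call the rest $X$. By interlacing,
$$\phi(M+\Gamma,\eta)\le j+\eta^2\tr(X^TX)^{-1}.$$
The trace is the sum of the inverse squared distances from the columns of $X$ to the spans of the other columns. Each squared distance, multiplied by $m$, is conditionally a noncentral $\chi^2$ variable with $j+1$ degrees of freedom, and so it stochastically dominates a central one. Hence the trace has mean at most $m^2/(j-1)$, which proves the claim.

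Lemma \ref{lecomp} for $q=-1$ now gives $\E\phi(M+\Omega_{1,D},\eta)\le8m\eta$. By Fact \ref{famcd}, an excess of $2m\eta$ has probability at most $\exp(-m\eta^2/D)\le\exp(-n^{1/12})$.
\end{proof}

\begin{lemma}\label{lesketch}
There are an absolute constant $C_2\ge1$ and a constant $C_3=C_3(a)\ge320^6C_1$ such that the following holds for $m'=m/K$ and $D\ge C_3K^3\log^6n$.

(i) If $X$ has $m$ rows and at most $n$ columns, then very likely
$$\|\Omega_{K,D}X\|\le C_2\max\{\|X\|,\|X\|_F/\sqrt{m'}\}.$$

(ii) If $V$ is an orthonormal $m\times s$ matrix and $s\le m'/16$, then very likely $\sigma_s(\Omega_{K,D}V)\ge1/4$.
\end{lemma}

\begin{proof}
Let $q=\lceil2(a+2)\log n\rceil$, and let $\Gamma$ be an $m'\times m$ matrix with independent $N(0,1/m')$ entries.

(i) Scale $X$ so that the maximum equals $1$. By Fact \ref{fagauss}(ii), $\E(1+\|\Gamma X\|^2)^q\le C^q$ for an absolute constant $C$, because $q\le m'$. Apply Lemma \ref{lecomp} with the exponent $q$, $\eta=1$ and $b=\sqrt K$. Markov's inequality gives $\Prob\{\|\Omega_{K,D}X\|^2>eC\}\le2ne^{-q}$.

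(ii) By Fact \ref{fagauss}(i), $\sigma_s(\Gamma V)\ge1/2$ except with probability $e^{-m'/32}$. Apply Lemma \ref{lecomp} with the exponent $-q$ and $\eta=1/4$ to obtain
$$\E f(\Omega_{K,D}V)\le2n\big((16/5)^q+16^qe^{-m'/32}\big).$$
If $\sigma_s(\Omega_{K,D}V)<1/4$, then $f(\Omega_{K,D}V)\ge8^q$. Apply Markov's inequality again.
\end{proof}

\section{Compression at a constant cost per coordinate}\label{scond}

We can afford Lemma \ref{lesketch} only where $m$ is well below $n$. At larger sizes we use a matrix with $O(1)$ nonzero entries per column. Such matrices cannot be expected to have bounded distortion on all subspaces of proportional dimension \cite{HRT26}. We therefore let the distortion depend on the number of directions that we are prepared to lose.

\begin{definition}
Let $d=8(a+3)$, $K\ge d+2$, $g=K^2$ and $p=m/g$. Split $\{1,\dots,m\}$ into $p$ consecutive groups of size $g$. Let each of the sets $T$ and $T'$ consist of one uniformly random index from every group, and let $F$ be a stack of $d$ bucket matrices of ratio $g$. All these choices are independent. Write $\widehat Rx=(x_T,x_{T'},Fx)$. The {\em condenser} of ratio $K$ is the matrix $R=\widehat R/K^2$, padded with zero rows to the size $(m/K)\times m$.
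\end{definition}

We have $\|F\|\le\sqrt{dg}$ and $\|R\|\le1$, and $R$ has cost $O(m)$.

The next proof combines three known ideas. A uniform sample controls all rows except for a few of high leverage \cite{CLM15}. A sample compression argument bounds the number of these rows \cite{FW95}. An expanding graph preserves the $1$-norm of sparse vectors \cite{BGI08}.

\begin{lemma}\label{lecond}
There is a power of two $K_{\min}=K_{\min}(a)\ge d+2$ with the following property. Let $K\ge K_{\min}$, let $\ell$ be a positive integer, and suppose that $K$, $\ell$ and $n/m$ are at most $n^{1/100}$. Let $V$ be an orthonormal $m\times s$ matrix with $s\le m/K^6$. Then $\nu=\nu(RV,1/(K^5\ell))$ satisfies
$$\E\nu\le me^{-\ell}+O(n^{-a-1}),$$
and very likely $\nu\le me^{-\ell}+n^{2/3}$.
\end{lemma}

\begin{proof}
Let $v_i^T$ be the rows of $V$, and write $\epsilon=1/(8dg^2\ell^2)$ and $h=p/(15d)$.

{\em Step 1: there are few heavy indices.}
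For an index set $\mathcal I$ write $A_{\mathcal I}=\epsilon I+\sum_{i\in\mathcal I}v_iv_i^T$. Choose $\mathcal I\subset T$ of size $2s$ that maximizes $\det A_{\mathcal I}$, and define the set of {\em heavy} indices
$$\mathcal H=\{i:~v_i^TA_{\mathcal I}^{-1}v_i>1\}.$$
No index in $\mathcal I$ is heavy. Let $i\in T\setminus\mathcal I$. The $2s+1$ numbers $\theta_j=v_j^TA_{\mathcal I\cup\{i\}}^{-1}v_j$, $j\in\mathcal I\cup\{i\}$, have sum at most $s$, and deleting $j$ multiplies the determinant by $1-\theta_j$. By maximality $\theta_i$ is the least of them. So $\theta_i<1/2$ and $v_i^TA_{\mathcal I}^{-1}v_i=\theta_i/(1-\theta_i)<1$. Thus $T\cap\mathcal H=\emptyset$.

Fix $2s$ groups and condition on the elements of $T$ in them. This fixes a candidate for $\mathcal I$ and its heavy set. If that set has more than $h$ elements, then the other elements of $T$ all miss it with probability at most $\exp(2s-h/g)$. Since $s\le p/g^2$, for a large $K_{\min}$ we obtain
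$$\Prob\{|\mathcal H|>h\}\le\binom p{2s}e^{2s-h/g}\le\exp\Big(\frac{2p}{g^2}\log\frac{e^2g^2}2-\frac p{15dg}\Big)\le\exp\Big(-\frac p{30dg}\Big).$$
Here $p/g\ge n^{0.95}$. From now on condition on $T$ and assume that $|\mathcal H|\le h$.

{\em Step 2: the samples control the other coordinates.}
For $i\notin\mathcal H$ the vectors $u_i=A_{\mathcal I}^{-1/2}v_i$ have norms at most $1$. The matrix $\widehat\Sigma=\sum_{i\in T'\setminus\mathcal H}u_iu_i^T$ is a sum of independent terms, one for each group, and has mean $\Sigma=g^{-1}\sum_{i\notin\mathcal H}u_iu_i^T$. Fact \ref{fachern} gives $\E\tr\exp(\Sigma/2-\widehat\Sigma)\le s$. So the number $w_1$ of eigenvalues of $\Sigma/2-\widehat\Sigma$ above $\ell$ has mean at most $se^{-\ell}$.

For $x=Vy$ and $z=A_{\mathcal I}^{1/2}y$ we have $u_i^Tz=x_i$ and $\|z\|^2=\epsilon\|x\|^2+\|x_{\mathcal I}\|^2$. Hence, on a subspace of codimension $w_1$ in the range of $V$,
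\begin{equation}\label{eqlight}
\frac{\|x_{\mathcal H^c}\|^2}{2g}\le\|x_{T'}\|^2+\ell\big(\epsilon\|x\|^2+\|x_T\|^2\big)\le\ell\big(\|\widehat Rx\|^2+\epsilon\|x\|^2\big).
\end{equation}

{\em Step 3: the buckets control the heavy coordinates.}
Expose the nonzero entries in the heavy columns of $F$ one at a time, in any order. The next entry falls in a prescribed row with conditional probability at most $g/(m-h)\le2/p$.

Join two heavy indices if their columns share a row. An index in a component with more than $\ell$ vertices belongs to a tree with $\ell$ edges, each witnessed by one of the $d$ bucket matrices. By Cayley's formula, this happens to a given index with probability at most
$$(eh/\ell)^\ell(\ell+1)^{\ell-1}(2d/p)^\ell\le(2edh/p)^\ell\le e^{-\ell}.$$
So the number $w_2$ of such indices has mean at most $he^{-\ell}$.

Call an entry a {\em repeat} if its row has already been hit. For a set of $k\le\ell$ heavy columns, the number of repeats does not depend on the order. It is at least $dk/4$ with probability at most $2^{dk}(2k/p)^{dk/4}$. Since $32\ell/p\le n^{-1/2}$, the union over all such sets has probability at most
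$$\sum_{k\ge1}\big(m(32\ell/p)^{d/4}\big)^k=O(n^{-a-2}).$$
Exclude this event.

Let $y$ be supported on a component with at most $\ell$ vertices. Order its coordinates by decreasing modulus, and let $r_i$ count the repeats in the $i$th column. Then $r_1+\dots+r_k\le dk/4$ for all $k$. The triangle inequality in each row and summation by parts give
$$\|Fy\|_1\ge d\|y\|_1-2\sum_ir_i|y_i|\ge(d/2)\|y\|_1.$$
The vector $Fy$ has at most $d\ell$ nonzero coordinates, and so $\|Fy\|\ge\|y\|/\sqrt\ell$. Distinct components hit disjoint sets of rows. The last inequality therefore holds for every $y$ supported on the union of the small components.

{\em Step 4: conclusion.}
Let a unit vector $x$ lie in the subspace of Step 2 and vanish on the large components. These are at most $w_1+w_2$ linear conditions on the range of $V$. Write $\xi^2=\|\widehat Rx\|^2+\epsilon$. By (\ref{eqlight}) and Step 3,
$$\|x_{\mathcal H^c}\|\le\sqrt{2g\ell}\,\xi,\qquad\|x_{\mathcal H}\|\le\sqrt\ell\,\big(\xi+\sqrt{dg}\,\|x_{\mathcal H^c}\|\big).$$
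Adding these bounds gives $1\le2\sqrt d\,g\ell\,\xi$, that is, $\xi^2\ge2\epsilon$. Hence $\|\widehat Rx\|\ge\sqrt\epsilon\ge1/(K^3\ell)$, and so $\nu\le w_1+w_2$.

On the excluded events we use $\nu\le n$. This proves the bound on $\E\nu$. The last claim follows from Fact \ref{famcd}, because $R$ depends on $O(m)$ variables, each of which changes it by rank at most $2$.
\end{proof}

\section{A Gaussian bound at linear cost}\label{srec}

\subsection{Lifting a small matrix to a larger one}

\begin{definition}
A random square matrix $B$ is an {\em $(r,\gamma,\delta)$-regularizer} if, for every fixed matrix $M$, with probability at least $1-\delta$ we have both $\|B\|\le1$ and $\nu(M+B,1/\gamma)\le r$.
\end{definition}

\begin{definition}
Let $\lambda,\mu\ge1$ and $m'\le m$. A pair $(R,L)$ of $m'\times m$ matrices of norm at most $1$ is {\em $(\lambda,\mu,w)$-adapted} to an $m\times m$ matrix $Z$ if, for some threshold $\eta$, the matrices $U_0$, $V_0$ and $P$ of Section \ref{sdef} satisfy
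$$\nu(RV_0,1/\lambda)+\nu(LU_0,1/\lambda)\le w,$$
$$\|P\|\le\lambda^2,\qquad\|RP\|\le\lambda,\qquad\|PL^T\|\le\lambda,\qquad\|RPL^T\|\le\mu.$$
\end{definition}

We write $\Lift(S,R,L,B')=(S+L^TB'R)/2$.

\begin{lemma}\label{lelift}
Let $S$, $R$ and $L$ be random. Suppose that for every $M$, with probability at least $1-\delta$, we have $\|S\|\le1$ and the pair $(R,L)$ is $(\lambda,\mu,w)$-adapted to $M+S$. Let $B'$ be an independent $(r,\gamma,\delta')$-regularizer of size $m'$, where $\gamma\ge1$. Then $\Lift(S,R,L,B')$ is an $(r+w,\,C_0\lambda^2\mu^2\gamma,\,\delta+\delta')$-regularizer, for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Fix $M$, write $Z=2M+S$, and condition on a triple $(S,R,L)$ for which $\|S\|\le1$ and $(R,L)$ is adapted to $Z$. We must estimate the singular values of $Y=Z+L^TB'R$.

We may assume that $Z$ and $RZ^{-1}L^T$ are nonsingular. Indeed, this is achieved by an arbitrarily small change of $(Z,R,L)$ that keeps $\|R\|,\|L\|\le1$. The singular values of $Z$ below $\eta$ are separated from the others, and so $P$ and the two singular spaces vary continuously. The new pair is thus $(2\lambda,2\mu,w)$-adapted, and $Y$ changes arbitrarily little, uniformly in $\|B'\|\le1$. All this affects only the constant $C_0$.

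The matrix $M'=(RZ^{-1}L^T)^{-1}$ does not depend on $B'$. So with probability at least $1-\delta'$ we have $\|B'\|\le1$ and $\nu(M'+B',1/\gamma)\le r$. Fix such a matrix $B'$. By continuity of singular values it suffices to treat the case where $M'+B'$ is nonsingular. Then $Y$ is nonsingular, and the identity $YZ^{-1}L^T=L^T(I+B'M'^{-1})$ gives
\begin{equation}\label{eqcore}
RY^{-1}L^T=(M'+B')^{-1}.
\end{equation}

Write $\Pi=V_0V_0^T$. Inverting $RV_0$ on its singular values that are at least $1/\lambda$, we obtain a matrix $J$ and an orthogonal projector $E$ such that
$$\Pi=JR\,\Pi+E,\qquad\|J\|\le\lambda,\qquad\rank E=\nu(RV_0,1/\lambda).$$
Put $Q=(I-\Pi)Y^{-1}=PZY^{-1}=P-PL^TB'RY^{-1}$. Then $\Pi Y^{-1}=JR(Y^{-1}-Q)+EY^{-1}$. Adding $Q$ yields
\begin{equation}\label{eqleft}
Y^{-1}=(I-JR)P+XRY^{-1}+EY^{-1},\qquad X=J-(I-JR)PL^TB'.
\end{equation}
Here $\|(I-JR)P\|\le2\lambda^2$ and $\|X\|\le3\lambda\mu$.

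The same argument applied to $Y^T$ gives
$$Y^{-1}=P(I-L^TJ')+Y^{-1}L^TX'+Y^{-1}E',$$
where $\|J'\|\le\lambda$, $\|X'\|\le3\lambda\mu$ and $\rank E'=\nu(LU_0,1/\lambda)$. Substitute this into the middle term of (\ref{eqleft}) and use (\ref{eqcore}). Up to a matrix of rank at most $w$, the inverse $Y^{-1}$ equals
$$(I-JR)P+X\,RP(I-L^TJ')+X(M'+B')^{-1}X'.$$
Since $\|RP(I-L^TJ')\|\le2\lambda\mu$, the first two terms have total norm at most $8\lambda^2\mu^2$. Therefore
$$\sigma_{r+w+1}(Y^{-1})\le8\lambda^2\mu^2+9\lambda^2\mu^2\gamma.$$
It remains to note that $M+\Lift(S,R,L,B')=Y/2$ and $\|\Lift(S,R,L,B')\|\le1$.
\end{proof}

\subsection{A prototype algorithm for generating the multiplier}

A single recursion with condensers would lose a power of $\log n$ at every level, and so we use two recursions. The {\em coarse} one may leave $n/\log^{O(1)}n$ small singular values. This allows $\ell=O(\log\log n)$ in Lemma \ref{lecond}. The {\em fine} one works with $n/\log^{O(1)}n$ coordinates and can afford the matrices of Section \ref{ssparse}. At a level of ratio $K$ it loses only $O(K)$, which is the loss inherent in the Gaussian bound. We need a condenser with $\ell$ of order $\log n$ only at the junction of the two.

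\begin{protoalgorithm}\label{alg} {\bf A regularizer of linear cost.}
\begin{description}
\item[{\sc Input:}] An integer $a\ge1$ and a sufficiently large power of two $n$.

\item[{\sc Output:}] A random $n\times n$ matrix $B$, given by a nested formula.

\item[{\sc Initialization:}] Let $K_*$ be the least power of two that is at least $\log^{20}n$. Let $k(m)$ be the largest power of two that is at most $(n/m)^{1/100}$. All random matrices drawn below are independent.

\item[{\sc Computations:}] $~$
\begin{enumerate}
\item (Coarse matrix.) Put $m_0=n$, $K_j=\max\{K_{\min},k(m_j)\}$ and $m_{j+1}=m_j/K_j$. Stop at the first index $J$ such that $m_J\le n/(2K_*^6)$. Let $B_J$ be the zero matrix of size $m_J$. For $j=J-1,\dots,0$ define the $m_j\times m_j$ matrix
$$B_j=\Lift\big(\Omega_{1,D_j}/\sqrt{D_j},\,R_j,\,L_j,\,B_{j+1}\big),\qquad D_j=\lceil C_1(20K_j^6)^6\rceil,$$
where $R_j$ and $L_j$ are condensers of ratio $K_j$. Set $B^{\rm c}=B_0$.

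\item (Fine matrix.) Start anew with $m_0=n/K_*$, $K_j=k(m_j)$ and $m_{j+1}=m_j/K_j$. Stop at the first index $J$ such that $m_J\le\sqrt n$. Let $B_J$ be a standard Gaussian $m_J\times m_J$ matrix divided by $3\sqrt{m_J}$. For $j=J-1,\dots,0$ define
$$B_j=\Lift\big(\Omega_{1,D_j}/C_2,\,R_j,\,L_j,\,B_{j+1}\big),\qquad D_j=\lceil C_3(K_j\log n)^6\rceil,$$
where $R_j$ and $L_j$ are copies of $\Omega_{K_j,D_j}/(C_2\sqrt{K_j})$. Set $B^{\rm f}=B_0$.

\item (Junction.) Draw two $(n/K_*)\times n$ condensers $R$ and $L$ and output $B=\Lift(B^{\rm c},R,L,B^{\rm f})$.
\end{enumerate}
\end{description}
\end{protoalgorithm}

\subsection{The main estimate}

\begin{theorem}\label{thmain}
There is an absolute constant $c$ with the following property. For every integer $a\ge1$ and every sufficiently large $n$ there is a random $n\times n$ matrix $B$ such that

(i) $B$ has cost $O(n)$ and is defined by $O(n)$ random integers not exceeding $2n$ and $O(n)$ Gaussian variables;

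(ii) $\|B\|\le1$ with probability at least $1-n^{-a}$;

(iii) bound (\ref{eqmain}) holds for every $k\le n$, all orthonormal $V,W\in\mathbb R^{n\times k}$, every $M\in\mathbb R^{k\times k}$ and every $t\ge1$.
\end{theorem}

\begin{proof}
First let $n$ be a power of two and let $B$ be the output of Proto-Algorithm \ref{alg}. Once $n/m_j$ exceeds a constant, each level multiplies $\log(n/m_j)$ by at least $1+1/200$. So Stage 1 has $O(\log\log\log n)$ levels, and all its ratios $n/m_j$ are $\log^{O(1)}n$. Stage 2 has $O(\log\log n)$ levels, with an absolute constant, and has $K_j\le n^{1/200}$ and $m_J\ge n^{0.49}$. This verifies the size restrictions of the lemmas used below.

{\em Cost.} Level $j$ of Stage 1 costs $O(m_jK_j^{36})$. Level $j$ of Stage 2 costs $O(m_jK_j^6\log^6n)$, and there $n/m_j\ge\log^{20}n$. Both quantities are $O(m_j(n/m_j)^{0.36})$. Since $m_j\le2^{-j}n$, their sums are $O(n)$. The Gaussian block has at most $n$ entries, and Stage 3 costs $O(n)$. The same sums count the random parameters. This proves (i).

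{\em The coarse matrix.} Consider a level of Stage 1, drop the index $j$, and write $S=\Omega_{1,D}/\sqrt D$, so that $\|S\|\le1$. Fix $M$. Apply Lemma \ref{lecount} to $\sqrt DM+\Omega_{1,D}$ with $\eta=1/(20K^6)$, and use (\ref{eqtrunc}). Very likely $M+S$ has at most $m/K^6$ singular values below $\eta/\sqrt D$. Its truncated inverse at this threshold has norm $O(K^{24})$.

Condition on $S$ and apply Lemma \ref{lecond} to $V_0$ and $U_0$ with $\ell=\lceil121\log\log n\rceil$. Very likely the pair $(R,L)$ is adapted to $M+S$ with
$$\lambda=\mu=O(K^{24}\ell),\qquad w=2(me^{-\ell}+n^{2/3}).$$
The matrix $B_J=O$ is an $(m_J,1,0)$-regularizer. By Lemma \ref{lelift}, $B^{\rm c}$ is an $(r,\gamma_{\rm c},o(n^{-a}))$-regularizer, where
$$r\le m_J+\frac{4n}{\log^{121}n}+2Jn^{2/3}\le\frac n{K_*^6},\qquad\gamma_{\rm c}=\Big(\frac n{m_J}\Big)^{96}O(\ell^4)^J=\log^{O(1)}n.$$

{\em The fine matrix.} Consider a level of Stage 2, drop the index $j$, and write $m'=m/K$ and $S=\Omega_{1,D}/C_2$. Lemma \ref{lesketch}(i) for $X=I$ shows that very likely $S$, $R$ and $L$ have norms at most $1$.

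Fix $M$ and apply Lemma \ref{lecount} to $C_2M+\Omega_{1,D}$ with $\eta=1/(320K)$. By (\ref{eqtrunc}), very likely $M+S$ has at most $m'/16$ singular values below $\eta/C_2$, and its truncated inverse satisfies
$$\|P\|=O(K),\qquad\|P\|_F=O(\sqrt{mK})=O(K\sqrt{m'}).$$
Condition on $S$. By Lemma \ref{lesketch}, very likely $\|RP\|$ and $\|PL^T\|$ are $O(\sqrt K)$, and all singular values of $RV_0$ and $LU_0$ are at least $1/(4C_2\sqrt K)$.

The matrix $PL^T$ has only $m'$ columns, and so $\|PL^T\|_F\le\sqrt{m'}\,\|PL^T\|$. Condition also on $L$ and apply Lemma \ref{lesketch}(i) once more. Very likely
$$\|RPL^T\|\le\|PL^T\|/\sqrt K=O(1).$$
Thus the pair $(R,L)$ is very likely adapted to $M+S$ with $\lambda=O(\sqrt K)$, $\mu=O(1)$ and $w=0$. All these constants are absolute, and so the level multiplies $\gamma$ by at most $CK$ for an absolute constant $C$.

By Fact \ref{fagauss}, $B_J$ is a $(0,\,8tm_J,\,1/t+e^{-m_J/2})$-regularizer for every $t\ge1$. Hence $B^{\rm f}$ is a $(0,\gamma_{\rm f},1/t+o(n^{-a}))$-regularizer, where
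$$\gamma_{\rm f}=8tm_J\prod_{j<J}CK_j=8tm_0C^J\le tn\log^{O(1)}n.$$

{\em The junction.} With probability $1-o(n^{-a})$, the matrix $M+B^{\rm c}$ has at most $n/K_*^6$ singular values below $1/\gamma_{\rm c}$. Apply Lemma \ref{lecond} with $K=K_*$ and $\ell=\lceil(a+2)\log n\rceil$. Now $\E\nu=O(n^{-a-1})$, and so very likely $\nu=0$. The pair $(R,L)$ is then adapted to $M+B^{\rm c}$ with $w=0$ and $\lambda=\mu=\max\{\gamma_{\rm c},K_*^5\ell\}$.

By Lemma \ref{lelift}, $B$ is a $(0,\,tn\log^cn,\,1/t+n^{-a})$-regularizer for every $t\ge1$. This proves (iii) for $V=W=I$. Letting $t\to\infty$ proves (ii).

{\em Compressions and other sizes.} Complete $V$ and $W$ to square orthogonal matrices $(V~|~V_\perp)$ and $(W~|~W_\perp)$. Put $M_z=WMV^T+zW_\perp V_\perp^T$ for $z>0$. In these bases
$$M_z+B=\begin{pmatrix}M+B_{11}&B_{12}\\B_{21}&zI+B_{22}\end{pmatrix},\qquad B_{11}=W^TBV.$$
Suppose $\|(M+B_{11})x\|<\tau$ for a unit vector $x$. Testing on the vector $(x,-(zI+B_{22})^{-1}B_{21}x)$ shows that $\sigma_n(M_z+B)<\tau$ for all large $z$. Our bound for $M_z+B$ does not depend on $z$, and so Fatou's lemma gives (iii).

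For general $n$, take the leading $n\times n$ block of the matrix built for the next power of two, pad $V$ and $W$ with zero rows, and increase $c$ by $1$.
\end{proof}

\begin{remark}
Suppose $\|M\|\le1$ and $0<\epsilon,\delta\le1$. By the above proof, with probability at least $1-\delta-n^{-a}$ the matrix $M+\epsilon B$ has condition number at most $2n\log^cn/(\epsilon\delta)$. This perturbation adds only $O(n)$ flops to a product with $M$, which matters where $M$ is sparse or is given as a black box.
\end{remark}

\section{Applications to elimination and low-rank approximation}\label{sapp}

\subsection{GENP and block Gaussian elimination}

\begin{corollary}\label{cogenp}
Let $H=I+B/2$, where $B$ is given by Theorem \ref{thmain} for $a+2$ in place of $a$. Let $A$ be a nonsingular $n\times n$ matrix, let $0<\delta\le1$, and write $\beta=2\delta^{-1}n^2\log^cn$. The product $AH$ is computed in $O(n^2)$ flops, and the following hold together with probability at least $1-\delta-n^{-a}$.

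(i) $\|H\|\le3/2$ and $\|H^{-1}\|\le2$.

(ii) All leading blocks of $AH$ are nonsingular, and their inverses have norms at most $\beta\|A^{-1}\|$.

(iii) In GENP or block Gaussian elimination applied to $AH$, all Schur complements have norms at most $4\beta\|A\|$, and the inverses of all pivots and pivot blocks have norms at most $\beta\|A^{-1}\|$.
\end{corollary}

\begin{proof}
Part (i) holds if $\|B\|\le1$. For each $k$ let $A_1$ consist of the first $k$ rows of $A$, and let $V$ and $H_1$ consist of the first $k$ columns of $I$ and $H$. Write $A_1=CW^T$, where $W$ is orthonormal and $\|C^{-1}\|\le\|A^{-1}\|$. Then
$$W^TH_1=(2W^TV+W^TBV)/2.$$
Apply (\ref{eqmain}) with $t=n/\delta$ and take the union over $k$. We obtain $\|(W^TH_1)^{-1}\|\le\beta$ for all $k$, with the stated probability. The leading $k\times k$ block of $AH$ is $CW^TH_1$, which gives (ii).

Let $A_2$ and $H_2$ consist of the remaining rows of $A$ and the remaining columns of $H$. The Schur complement of the leading block equals
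$$A_2H_2-A_2H_1(W^TH_1)^{-1}W^TH_2,$$
and so its norm is at most $4\beta\|A\|$. The inverse of a pivot block is a trailing block of the inverse of a leading block of $AH$. This proves (iii).
\end{proof}

\begin{remark}\label{relower}
Linear cost is necessary. Suppose that for every permutation matrix $A$ the first pivot of $AH$ is nonzero with probability at least $1/2$. Then the first column of $H$ has on average at least $n/2$ nonzero entries. So computing $x^TH$ takes on average at least $n/2-1$ flops.
\end{remark}

\subsection{Low-rank approximation}

\begin{corollary}\label{colr}
There is an absolute constant $c'$ with the following property. For every $a$, every sufficiently large $n$ and every $\rho\le n$ there is a random $n\times\rho$ matrix $H$ of cost $O(n)$ such that, for every matrix $A$ with $n$ columns and every $t\ge1$,
$$\|A-(AH)(AH)^+A\|\le t\sqrt{n\rho}\,\log^{c'}n\;\sigma_{\rho+1}(A)$$
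with probability at least $1-1/t-n^{-a}$.
\end{corollary}

\begin{proof}
By padding with zeros we may assume that $n$ is a power of two. We use all earlier constructions with $3a+3$ in place of $a$. Let $V$ consist of $\rho$ leading right singular vectors of $A$. If $V^TH$ is nonsingular, then
$$A-AH(V^TH)^{-1}V^T=A(I-VV^T)\big(I-H(V^TH)^{-1}V^T\big).$$
Hence the error is at most $\sigma_{\rho+1}(A)(1+\|H\|\,\|(V^TH)^{-1}\|)$. It suffices to achieve $\|H\|\le1$ and $\|(V^TH)^{-1}\|\le t\sqrt{n\rho}\,\log^{O(1)}n$.

If $\rho>n/K_*^6$, let $H$ consist of the first $\rho$ columns of $B$ and apply (\ref{eqmain}).

Otherwise let $m$ be the least power of two that is at least $\max\{16\rho,m_J\}$, where $m_J$ is the last size of Stage 2. Compose the condenser of Stage 3 with the matrices $R_0,R_1,\dots$ of Stage 2, decreasing the last ratio if necessary so as to stop at the size $m$. Call the product $\overline R$. It has cost $O(n)$. Apply Lemma \ref{lecond} as at the junction, and then apply Lemma \ref{lesketch} to orthonormal bases of the successive images of $V$. With probability $1-o(n^{-a})$ we obtain
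$$\|\overline R\|\le1,\qquad\sigma_\rho(\overline RV)\ge\sqrt{m/n}\,/\log^{O(1)}n.$$

Put $H=\overline R^TH'$ for an independent $m\times\rho$ matrix $H'$, chosen as follows. If $m=m_J\le\sqrt n$, then $H'$ is a standard Gaussian matrix divided by $3\sqrt m$. Otherwise $n^{0.49}\le m\le32\rho$, and $H'$ consists of the first $\rho$ columns of the matrix of Theorem \ref{thmain} of size $m$. In both cases $H'$ has cost $O(n)$.

Let $W$ be an orthonormal basis for the range of $\overline RV$. By Fact \ref{fagauss} or Theorem \ref{thmain}, respectively, with probability at least $1-1/t-o(n^{-a})$ we have $\|H'\|\le1$ and $\|(W^TH')^{-1}\|\le t\sqrt{m\rho}\,\log^{O(1)}n$. Divide the last bound by $\sigma_\rho(\overline RV)$.
\end{proof}

\section{Conclusions}

Up to polylogarithmic factors, the Gaussian bounds on which \cite{PQ12} rests hold for multipliers that cost $O(n)$ flops per vector, and no smaller order of cost is possible. Randomized preprocessing for GENP thus needs no more operations, in order of magnitude, than the pivot search that it replaces.

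The result is asymptotic. Our constants and the exponent $c$ are very large, we report no tests, and we do not propose Proto-Algorithm \ref{alg} for practical use. As in \cite{PQ12}, we bound the quantities that govern rounding errors in exact arithmetic. Our multiplier is well conditioned but not orthogonal. We bound the Schur complements in the spectral norm by $n^2\log^{O(1)}n\,\|A\|$, and we do not reach the entrywise growth $n^{3/2+o(1)}$ that Urschel \cite{U26} proves for dense Haar multipliers. Whether that growth, or bound (\ref{eqmain}) with no logarithmic factor, can be achieved at linear cost remains open.

\end{document}
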